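# Not-a-knot interpolation with Matérn kernels in several variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpolation with the Matérn kernel of integer smoothness $m$ suffers from a boundary effect. On a smooth bounded domain its $L^2$ order is at most $m+1/2$, although the kernel admits the order $2m$. For univariate splines, the not-a-knot condition removes this defect.

We prove an analogue in every dimension $d\ge2$, for $n$ sufficiently dense, quasi-uniform data sites. On a smooth domain, moving $O(n^\varepsilon)$ of the $n$ centers yields an invertible unsymmetric kernel matrix and the order $2m$, for all data in a Sobolev space of order $O(1/\varepsilon)$. The centers do not depend on the data values. On planar Lipschitz domains, $O(\sqrt n)$ moved centers give the same order for data in $H^\sigma$, $\sigma>2m+1$.

For analytic boundaries and data with a fixed small radius of analyticity, the number of centers that must be moved is exactly of order $(\log n)^{d-1}$. On smooth domains, shifts of the size of the mesh that keep the centers uniformly separated never improve the order $m+1/2$. For non-integer smoothness, a limiting construction gives super-algebraic convergence for smooth data.

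## 1 Introduction

Interpolation by translates of a kernel is a standard way to recover a function from scattered data [19]. Let $k(x,z)=\Phi(x-z)$ be strictly positive definite, and let $X=\{x_1,\dots,x_n\}$ be data sites in a bounded domain $\Omega\subset\mathbb R^d$. Given centers $Y=\{x_1+b_1,\dots,x_n+b_n\}$, one looks for

$$s_{f,X,Y}=\sum_{j=1}^n\alpha_jk(\cdot,x_j+b_j),\qquad k(X,Y)\alpha=f|_X, \tag{1}$$

where $k(X,Y)=(k(x,y))_{x\in X,y\in Y}$. The usual choice is $Y=X$. Otherwise the matrix is in general unsymmetric and may be singular.

Such matrices were studied by Quak, Sivakumar and Ward [16, 18]. For finitely smooth kernels, Wenzel and Iske [21] showed that a small common shift preserves the Rayleigh quotient up to a constant. They deduced stability bounds for the convolutional kernel

$$k^*(x,z)=\int_\Omega k(x,y)k(y,z)\,dy,$$

with superconvergence as a motivation, and they raised the case of individual shifts $b_j$.

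In this work we show that individual shifts can produce superconvergence. For the Matérn kernel of smoothness $m$ and $Y=X$, the $L^2$ order $2m$ holds for the functions $\int_\Omega k(\cdot,y)g(y)\,dy$ with $g\in L^2(\Omega)$. These satisfy hidden boundary conditions [17], and corresponding inverse statements are given in [20]. Smoothness alone does not suffice: for the closely related surface splines on a ball, Johnson [11] proved that the order is at most $m+1/2$. The order $2m$ has been recovered for surface splines by modifying the scheme [12] or by adding centers near the boundary [8].

For $d=1$, the not-a-knot condition [3] restores the full order without additional unknowns. It amounts to moving a few centers out of the interval. Fornberg, Driscoll, Wright and Charles [7] proposed to do the same in several variables and tested this numerically. To our knowledge, no theorem has shown that the square system (1) can reach the full order for $d\ge2$.

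Let $d\ge2$ and let $X$ be quasi-uniform and sufficiently dense. We prove the following for Matérn kernels.

1. For integer smoothness $m$, a suitable $Y$ gives the order $2m$ for all sufficiently smooth data. This holds on smooth domains and on planar Lipschitz domains, and only a vanishing fraction of the centers is moved. On general Lipschitz domains we obtain the order $2m+1-d/2$.
2. For integer $m$, no choice of $n$ centers exceeds the order $2m$. On smooth domains, exceeding $m+1/2$ with uniformly separated centers requires shifts much larger than the mesh size. In the analytic setting our number of moved centers is optimal.
3. For non-integer smoothness there is no saturation order, even on Lipschitz domains. Here we have no bounds on the shifts or the coefficients.

Section 2 collects notation and known facts. Sections 3, 4 and 5 prove the three statements in turn, and Section 6 lists open questions. Two technical proofs are given in the appendix.

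## 2 Background

Throughout, $d\ge2$ and $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain. We write

$$\Omega_t=\{x:\operatorname{dist}(x,\Omega)<t\},\qquad V_Y=\operatorname{span}\{k(\cdot,y):y\in Y\}.$$

The fill distance and the separation distance of $X\subset\Omega$ are

$$h=\sup_{x\in\Omega}\operatorname{dist}(x,X),\qquad q_X=\tfrac12\min_{i\ne j}|x_i-x_j|.$$

We fix $\rho\ge1$ and assume

$$h\le\rho\,q_X,\qquad h\le h_0, \tag{2}$$

with $h_0$ sufficiently small. Then $q_X\le h$ and $n\asymp h^{-d}$. The positive constants $c,C,h_0$ may depend on $\Omega$, $k$, $\rho$ and the fixed parameters of a statement, but not on the point sets or the data.

The domain satisfies an interior cone condition, and

$$|\{x:\operatorname{dist}(x,\partial\Omega)<t\}|\le Ct \tag{3}$$

for $t$ in any bounded range. Polynomials of degree $N$ satisfy Markov's inequality $\|\nabla p\|_{L^\infty(\Omega)}\le CN^2\|p\|_{L^\infty(\Omega)}$, see [19, Chapter 11].

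The Matérn kernel of smoothness $\tau>d/2$ is given by $\Phi(x)=c|x|^{\tau-d/2}K_{\tau-d/2}(|x|)$. We normalize it by $(1-\Delta)^\tau\Phi=\delta_0$, so that $\hat\Phi(\omega)$ is a multiple of $(1+|\omega|^2)^{-\tau}$. By [19, Chapter 12],

$$\lambda_{\min}(k(X,X))\ge cq_X^{2\tau-d}. \tag{4}$$

**In the rest of this section and in Sections 3 and 4, $\tau=m$ is an integer** and $L=(1-\Delta)^m$. The native space is $H^m(\mathbb R^d)$ with

$$\langle u,v\rangle_k=\sum_{|\gamma|\le m}c_\gamma\int\partial^\gamma u\,\partial^\gamma v,\qquad\langle\Phi*\mu,v\rangle_k=\int v\,d\mu, \tag{5}$$

where $c_\gamma>0$ and $\mu$ is any finite signed measure. The series of the Bessel function gives

$$\Phi(x)=A_0(|x|^2)+A_1(|x|^2)\Phi_0(x). \tag{6}$$

Here $A_0,A_1$ are entire with $A_1(0)\ne0$. For odd $d$ we have $\Phi_0(x)=|x|^{2m-d}$, and for even $d$ we have $\Phi_0(x)=|x|^{2m-d}\log|x|$. Cauchy's estimates on polydiscs of radius $c|x|$ yield, for $x\neq0$ in any bounded set,

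$$|\partial^\gamma\Phi(x)|\le C^{|\gamma|}\gamma!\,|x|^{2m-d-|\gamma|},\qquad|\gamma|\ge2m. \tag{7}$$

Finally, let $U_\kappa=\{z\in\mathbb C^d:\operatorname{dist}(z,\Omega)<\kappa\}$. We denote by $\mathcal A_\kappa$ the space of bounded holomorphic functions on $U_\kappa$ that are real on $\Omega$, with the supremum norm.

## 3 Unsymmetric kernel matrices with the full convergence order

We first add $r$ candidate centers outside $\Omega$ and then select $n$ of the $n+r$ centers. The selection enlarges the coefficients by a factor $\sqrt{r+1}$. The error, however, depends only on a norm of the coefficients that is concentrated in a boundary layer of width $h$. This gains a factor $\sqrt h$, which pays for the selection whenever $r\le C/h$.

### 3.1 Preliminary estimates

The selection rests on the volume sampling inequality [1, 4]. We include its short proof.

**Proposition 1.** *Let $M\in\mathbb R^{n\times(n+r)}$ have rank $n$, and put*

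$$\|u\|_M^2=u^\top(MM^\top)^{-1}u=\min\{\|\beta\|^2:M\beta=u\}.$$

*For every sequence $(u_\nu)$ in $\mathbb R^n$ there is a set $S$ of $n$ columns such that $M_S$ is invertible and*

$$\sum_\nu\|M_S^{-1}u_\nu\|^2\le(r+1)\sum_\nu\|u_\nu\|_M^2.$$

*Proof.* Every set $T$ of $n-1$ columns lies in $r+1$ sets $S$. Cramer's rule and the Cauchy–Binet formula give

$$\begin{aligned}\sum_{\det M_S\ne0}\det(M_S)^2\|M_S^{-1}u\|^2&\le(r+1)\sum_T\det[M_T,u]^2\\&=(r+1)\big(\det(MM^\top+uu^\top)-\det(MM^\top)\big)\\&=(r+1)\det(MM^\top)\|u\|_M^2.\end{aligned}$$

The numbers $\det(M_S)^2/\det(MM^\top)$ add up to one. Sum over $\nu$ and choose an $S$ that is no worse than the average. ∎

Next, put $B_\xi=B(\xi,Ah)$ for $\xi\in X$, where $A\ge3$ is a constant. These balls cover $\Omega_{2h}$ with bounded overlap. By the cone condition, $B_\xi\cap\Omega$ contains a ball of radius $cAh$. If $A$ is large enough, Markov's inequality on that ball gives

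$$\|p\|_{L^\infty(B_\xi)}\le C\max_{X\cap B_\xi}|p|\qquad\text{for }\deg p\le2m+1. \tag{8}$$

We fix such an $A$ and define

$$N_\xi(u)=\sum_{j=0}^mh^{j-m}|u|_{H^j(B_\xi)}.$$

The first estimate below is the usual bound for functions with scattered zeros [15].

**Proposition 2.** *Let $u\in H^m(\mathbb R^d)$ vanish on $X$. Then*

$$N_\xi(u)\le C|u|_{H^m(B_\xi)}. \tag{9}$$

*If in addition $u=\Phi*\mu$ for a finite signed measure $\mu$ on $\Omega_3$, then*

$$N_\xi(u)\le Ch^{m+d/2}\int\frac{h^2}{(h+|\xi-y|)^{d+2}}\,d|\mu|(y). \tag{10}$$

*Proof.* Let $\dot N_\xi(u)=\inf_pN_\xi(u-p)$, where $\deg p\le2m+1$. By (8) and the scaled Sobolev embedding,

$$N_\xi(p)\le Ch^{d/2-m}\max_{X\cap B_\xi}|u-p|\le CN_\xi(u-p).$$

Thus $N_\xi(u)\le C\dot N_\xi(u)$, and Poincaré's inequality gives (9).

Since $\dot N_\xi$ is a seminorm, (10) follows once we show

$$\dot N_\xi(\Phi(\cdot-y))\le Ch^{m+d/2+2}(h+|\xi-y|)^{-d-2}.$$

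For $|\xi-y|\ge2Ah$, this is Taylor's formula together with (7) for $|\gamma|=2m+2$. For the remaining $y$, split $\Phi=\Phi_1+\Phi_2$ into the frequencies $|\omega|\le1/h$ and $|\omega|>1/h$. The derivatives of $\Phi_1$ of order $2m+2$ are bounded by $Ch^{-d-2}$, so Taylor's formula applies again. The other part satisfies $|\Phi_2|_{H^j(\mathbb R^d)}\le Ch^{2m-j-d/2}$ for $j\le m$, which is the required bound. ∎

### 3.2 Candidate centers

Partition $\mathbb R^d\setminus\overline\Omega$ into half-open Whitney cubes $Q$ with

$$c\theta t_Q\le\operatorname{diam}Q\le\theta t_Q,\qquad t_Q=\operatorname{dist}(Q,\Omega),$$

where $\theta\le1$ is a small constant. For a parameter $\delta\in[h,1/4]$, let $\mathcal Q$ consist of the cubes with $\delta\le t_Q\le1$. They cover $\Omega_1\setminus\Omega_{2\delta}$. By (3), at most $Ct^{1-d}$ of them satisfy $t\le t_Q<2t$.

**Proposition 3.** *For each $Q\in\mathcal Q$ there are a set $W_Q\subset Q$ of $r_Q\le C\log^{d-1}(2t_Q/h)$ points and continuous functions $\lambda_w:Q\to[-2,2]$ such that*

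$$\Big|k(x,y)-\sum_{w\in W_Q}\lambda_w(y)k(x,w)\Big|\le\frac{Ch^{2m+1}}{|x-y|^{d+1}},\qquad x\in\overline\Omega,\ y\in Q. \tag{11}$$

*The union $W$ of the sets $W_Q$ has cardinality*

$$r\le C\delta^{1-d}\log^{d-1}(2\delta/h). \tag{12}$$

*Proof.* Let $p=\lceil(2m+2)\log_2(2t_Q/h)\rceil$. Let $T_y(x)$ be the Taylor polynomial of $y\mapsto k(x,y)$ of degree $p-1$ about the midpoint $y_Q$ of $Q$. Put $D=\operatorname{dist}(x,Q)\ge t_Q$. If $\theta$ is small, (7) gives

$$|k(x,y)-T_y(x)|\le2^{-p}D^{2m-d}(t_Q/D)^p\le\frac h{t_Q}\,\frac{h^{2m+1}}{D^{d+1}}. \tag{13}$$

As functions on $\overline\Omega$, all $T_y$ lie in the span of the derivatives $\partial^\gamma\Phi(\cdot-y_Q)$ with $|\gamma|<p$. Since $L\Phi=0$ away from the origin, those with $\gamma_1<2m$ suffice. Hence the $T_y$ span a space of dimension $r_Q\le2mp^{d-1}$.

Choose $r_Q$ points $w\in Q$ for which the modulus of the determinant of $(T_w)$, in some basis of this space, is at least half its supremum. By Cramer's rule, $T_y=\sum_w\lambda_w(y)T_w$ with $|\lambda_w|\le2$. Now (11) follows from (13), because $1+2r_Q\le Ct_Q/h$ and $D\asymp|x-y|$. Summing $r_Q$ over the ranges $t_Q\asymp2^j\delta$ gives (12). ∎

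Put $Z=X\cup W$. We assign the volume $v_z=h^d$ to $z\in X$ and the volume $v_z=|Q|/r_Q$ to $z\in W_Q$. The boundary layer norm on $\mathbb R^Z$ is

$$\|\alpha\|_*^2=\sum_{z\in Z}\frac{\vartheta(z)^2\alpha_z^2}{v_z},\qquad\vartheta(y)=\frac h{h+\operatorname{dist}(y,\partial\Omega)}.$$

It controls the error of every interpolant from $V_Z$.

**Proposition 4.** *Let $g\in L^2(\mathbb R^d)$ vanish outside $\Omega_1$, and let $s=\sum_{z\in Z}\alpha_zk(\cdot,z)$ agree with $\Phi*g$ on $X$. Then*

$$\|\Phi*g-s\|_{H^j(\Omega)}\le Ch^{2m-j}\big(\|g\|_{L^2}+\|\alpha\|_*\big),\qquad j=0,\dots,m.$$

*Proof.* Put $u=\Phi*g-s$ and $X_\partial=\{\xi\in X:B_\xi\not\subset\Omega\}$, and let

$$T^2=\sum_{\xi\in X}N_\xi(u)^2,\qquad S^2=\sum_{\xi\in X_\partial}N_\xi(u)^2.$$

It suffices to show $T\le Ch^m(\|g\|_{L^2}+\|\alpha\|_*)$.

Choose $\chi\in C_c^\infty(\Omega_h)$ with $\chi=1$ on $\Omega$ and $|\partial^\gamma\chi|\le Ch^{-|\gamma|}$. The function $\chi u$ vanishes on all of $Z$, so (5) gives

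$$\langle u,\chi u\rangle_k=\int g\chi u\le Ch^m\|g\|_{L^2}T.$$

The contribution of $\Omega_h\setminus\Omega$ to the left side is at most $CS^2$ in modulus. Applying (9) to the balls contained in $\Omega$, we obtain

$$T^2\le C|u|^2_{H^m(\Omega)}+S^2\le Ch^m\|g\|_{L^2}T+CS^2.$$

Therefore $T\le C(h^m\|g\|_{L^2}+S)$.

To estimate $S$, spread the mass $|\alpha_z|$ uniformly over $B(z,q_X)$ if $z\in X$, and over $Q$ if $z\in W_Q$. Let $G$ be the resulting density plus $|g|$. On each of these cells, $\vartheta$ and $h+|\xi-\cdot|$ vary by a bounded factor. In particular, the Cauchy–Schwarz inequality gives

$$\|\vartheta G\|_{L^2}\le C(\|g\|_{L^2}+\|\alpha\|_*).$$

For $\xi\in X_\partial$ we have $h/(h+|\xi-y|)\le C\vartheta(y)$. With $P(x)=h(h+|x|)^{-d-1}$, estimate (10) yields

$$S^2\le Ch^{2m}\sum_{\xi\in X_\partial}h^d\Big(\int P(\xi-y)\vartheta(y)G(y)\,dy\Big)^2\le Ch^{2m}\|\vartheta G\|_{L^2}^2.$$

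The last step uses Cauchy–Schwarz, $\int P\le C$ and $\sum_\xi h^dP(\xi-y)\le C$. ∎

The next statement provides the gain $\sqrt h$. For bounded $g$ vanishing outside $\Omega_1$, put

$$[g]=\|g\|_{L^\infty}+h^{-2m}\|g\|_{L^\infty(\Omega_{2\delta}\setminus\Omega_{2h})}.$$

The second term is absent if $\delta=h$.

**Proposition 5.** *There is $\alpha\in\mathbb R^Z$ with $k(X,Z)\alpha=(\Phi*g)|_X$ and $\|\alpha\|_*\le Ch^{1/2}[g]$.*

The exterior coefficients come from Proposition 3, and the interior ones are bounded by a weighted energy estimate. Appendix A contains the details.

### 3.3 Convergence of the square system

**Theorem 6 (Main result 1).** *Let $k$ be the Matérn kernel of integer smoothness $m>d/2$, and let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain. Consider one of the following cases, where $0<\varepsilon\le1/d$ and $\kappa>0$.*

| | $\partial\Omega$ | data space $F$ | order $a$ | $r_n$ |
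|---|---|---|---|---|
| (a) | Lipschitz | $H^\sigma(\Omega)$, $\sigma>2m+d/2$ | $2m+1-d/2$ | $n^{1-1/d}$ |
| (b) | $C^\infty$ | $H^\sigma(\Omega)$, $\sigma>4m+\lceil2m/\varepsilon\rceil+d/2$ | $2m$ | $n^\varepsilon$ |
| (c) | analytic | $\mathcal A_\kappa$ | $2m$ | $(\log n)^{d-1}$ |

*For every $X\subset\Omega$ satisfying (2), there is a set $Y$ of $n=|X|$ centers with $|Y\setminus X|\le Cr_n$ such that $k(X,Y)$ is invertible and*

$$\|f-s_{f,X,Y}\|_{H^j(\Omega)}\le Ch^{a-j}\|f\|_F\qquad\text{for all }f\in F,\ j=0,\dots,m.$$

For $d=2$, case (a) also gives the full order $2m$.

*Proof.* Suppose that, for some $\delta$, we have densities $g_\nu$ with the following two properties:

- $\sum_\nu[g_\nu]^2\le C$;
- every $f\in F$ can be written on $\Omega$ as $f=\sum_\nu c_\nu\,\Phi*g_\nu$ with $\|c\|_{\ell^2}\le C\|f\|_F$.

The matrix

$$M=k(X,Z)\operatorname{diag}\big(v_z^{1/2}/\vartheta(z)\big)$$

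has rank $n$, since $X\subset Z$. By Proposition 5, the vectors $u_\nu=(\Phi*g_\nu)|_X$ satisfy $\sum_\nu\|u_\nu\|_M^2\le Ch$.

Proposition 1 now gives $Y\subset Z$ such that $k(X,Y)$ is invertible. By Cauchy–Schwarz, the coefficient vector of $s_{f,X,Y}$, extended by zero to $Z$, satisfies

$$\|\alpha\|_*=\Big\|\sum_\nu c_\nu M_Y^{-1}u_\nu\Big\|\le C\sqrt{(r+1)h}\,\|f\|_F.$$

Proposition 4 with $g=\sum c_\nu g_\nu$ then shows

$$\|f-s_{f,X,Y}\|_{H^j(\Omega)}\le Ch^{2m-j}\big(1+\sqrt{rh}\big)\|f\|_F,\qquad|Y\setminus X|\le r. \tag{14}$$

It remains to construct the $g_\nu$. In cases (a) and (b), extend $f$ boundedly to a periodic $H^\sigma$ function on a large cube. Expand it in the real trigonometric basis $(e_\nu)$ that is orthonormal in $H^\sigma$. This basis satisfies $\sum_\nu\|e_\nu\|_{C^K}^2<\infty$ whenever $\sigma>K+d/2$. Below, $\zeta\in C_c^\infty(\Omega_1)$ is a fixed cutoff that equals one near $\overline\Omega$.

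*Case (a).* Take $\delta=h$ and $g_\nu=L(\zeta e_\nu)$. Then $[g_\nu]\le C\|e_\nu\|_{C^{2m}}$, and (12) gives $r\le Ch^{1-d}$. The claim follows from (14).

*Case (b).* Take $\delta=h^\varepsilon$ and $J=\lceil2m/\varepsilon\rceil$. Near the boundary we use coordinates $(t,y)$, where $t$ is the signed distance, positive outside, and $y\in\partial\Omega$. We choose $\zeta$ so that its support outside $\Omega$ lies in this collar. For smooth $e$, define $\tilde e=e$ on $\Omega$ and

$$\tilde e=\zeta\cdot\Big(e+\sum_{l=0}^{J-1}a_l(y)t^{2m+l}\Big)\quad\text{outside }\Omega.$$

Then $\tilde e\in W_\infty^{2m}(\mathbb R^d)$.

The coefficient of $\partial_t^{2m}$ in $L$ is $(-1)^m$. Hence the coefficient of $t^l$ in the exterior Taylor expansion of $L\tilde e$ is

$$(-1)^m\frac{(2m+l)!}{l!}\,a_l+\text{terms involving only }e,a_0,\dots,a_{l-1}.$$

We choose $a_0,\dots,a_{J-1}$ successively so that these coefficients vanish. At most $l-l'$ derivatives fall on $a_{l'}$ in this expression. By induction, $a_l$ is therefore a linear differential expression in $e$ of order at most $2m+l$. It follows that

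$$|L\tilde e|\le Ct^J\|e\|_{C^{4m+J}}\quad\text{outside }\Omega.$$

Since $\delta^J\le h^{2m}$, the densities $g_\nu=L\tilde e_\nu$ satisfy $[g_\nu]\le C\|e_\nu\|_{C^{4m+J}}$. By (12), $r\le Ch^{-\varepsilon d}$. Thus $r\le Cn^\varepsilon$ and $rh\le C$, and (14) applies.

*Case (c).* Let $(e_\nu)$ be an orthonormal basis of the real Hilbert space of holomorphic functions in $L^2(U_\kappa)$ that are real on $\Omega$. This space contains $\mathcal A_\kappa$ continuously. Point evaluations on $U_{3\kappa/4}$ are uniformly bounded, so the mean value property and Bessel's inequality give

$$\sum_\nu\|e_\nu\|_{\mathcal A_{\kappa/2}}^2\le C\int_{U_{3\kappa/4}}\sum_\nu|e_\nu|^2<\infty.$$

We use the linear Cauchy–Kovalevskaya theorem [10, Section 9.4]. It provides a $\delta\in(0,1/4]$, depending only on $\Omega$, $m$ and $\kappa$, with the following property. For $e\in\mathcal A_{\kappa/2}$ there is a solution of $Lv=0$ within distance $4\delta$ of $\partial\Omega$ that has the same Cauchy data of order less than $2m$ as $e$, and $\|v\|_{C^{2m}}\le C\|e\|_{\mathcal A_{\kappa/2}}$.

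Choose $\zeta\in C_c^\infty(\Omega_{4\delta})$ equal to one on $\Omega_{2\delta}$. Set $\tilde e=e$ on $\Omega$ and $\tilde e=\zeta v$ outside. Then $g_\nu=L\tilde e_\nu$ vanishes on $\Omega_{2\delta}\setminus\overline\Omega$, so $[g_\nu]\le C\|e_\nu\|_{\mathcal A_{\kappa/2}}$. Since $\delta$ is fixed, (12) gives $r\le C(\log n)^{d-1}$, and (14) finishes the proof. ∎

The proof also indicates how to find $Y$. If $Y\subset Z$ is drawn with probability proportional to $\det(M_Y)^2$, the conclusion holds with probability at least $1/2$, after enlarging $C$.

We briefly compare the argument with earlier work. The matrix

$$MM^\top=\sum_{z\in Z}v_z\vartheta(z)^{-2}k(X,z)k(z,X)$$

is a weighted, discretized convolutional kernel matrix over a neighborhood of $\Omega$. In [16, 21], bounds for convolutional kernels are derived from bounds for unsymmetric matrices. Proposition 1 lets us argue in the opposite direction. The exterior centers approximate a solution of $Lu=0$, as in the method of fundamental solutions [2]. The role of this homogeneous part in the boundary effect was analyzed for surface splines in [8].

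## 4 Stability of convolutional kernels and sharpness

We first check that the order $2m$ is the best possible.

**Proposition 7.** *Every set $Y\subset\mathbb R^d$ of $n$ points satisfies $\operatorname{dist}_{L^2(\Omega)}(1,V_Y)\ge cn^{-2m/d}$.*

*Proof.* Divide a fixed cube in $\Omega$ into at least $2n$ congruent cubes of side $\ell\asymp n^{-1/d}$. At least $n$ of them contain no center in their interior. Let $\phi$ be a sum of scaled nonnegative bumps on $n$ such cubes. For $s\in V_Y$,

$$c\le\int\phi=\int(1-s)L\phi\le C\ell^{-2m}\|1-s\|_{L^2(\Omega)}.\qquad∎$$

The lower bounds on the shifts need a stability estimate for centers that may lie slightly outside the domain. In Proposition 8 and Theorem 9, $h$ is a free parameter.

**Proposition 8.** *Fix $b,B>0$. Let $h\le h_0$, and let $Y\subset\Omega_{Bh}$ satisfy $q_Y\ge bh$. Then for all $s=\sum_{y\in Y}\alpha_yk(\cdot,y)$ and $f\in H^{2m}(\Omega)$,*

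$$\|\alpha\|\le Ch^{d/2}\big(h^{-2m}\|f-s\|_{L^2(\Omega)}+\|f\|_{H^{2m}(\Omega)}\big).$$

*In particular, $\lambda_{\min}(k^*(Y,Y))\ge ch^{4m-d}$.*

*Proof.* By the cone condition and the separation, there is $b'>0$ with the following property. Each $y\in Y$ admits a ball $D_y=B(c_y,b'h)\subset\Omega$ with $|c_y-y|\le Ch$ whose double contains no center. These balls have bounded overlap.

For fixed $y$, write $z'=(z-c_y)/h$ and $E_h(x)=h^{d+1}(\partial_1^{2m+1}\Phi)(hx)$. Put

$$F_y(x)=h^{d+1}(\partial_1^{2m+1}s)(c_y+hx)=\sum_{z\in Y}\alpha_zE_h(x-z').$$

Let $\|F_y\|_-$ be the norm of $F_y$ in $H^{-2m-1}(B(0,b'))$. Writing $s=f-(f-s)$ and integrating by parts, we find

$$\|F_y\|_-\le Ch^{d/2}\big(h^{-2m}\|f-s\|_{L^2(D_y)}+|f|_{H^{2m}(D_y)}\big). \tag{15}$$

By (7), $|E_h(x)|\le C|x|^{-d-1}$ in the relevant range. By (6), $E_h$ converges as $h\to0$, locally uniformly away from the origin, to $E=A_1(0)\partial_1^{2m+1}\Phi_0$. This function is polyharmonic and homogeneous of degree $-d-1$ there. Its Fourier transform is a nonzero multiple of $\omega_1^{2m+1}|\omega|^{-2m}$, which is not a polynomial because $d\ge2$. Hence $E$ does not vanish identically away from the origin.

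We claim that for every $\eta>0$ there are $C_\eta,h_\eta>0$ such that, for $h\le h_\eta$,

$$|\alpha_y|\le C_\eta\|F_y\|_-+\eta\sum_{z\in Y}|\alpha_z|(1+|z'|)^{-d-1/2}. \tag{16}$$

Otherwise there is a sequence of configurations with $h\to0$ in which the last sum equals one, $|\alpha_y|\ge\eta$, and $\|F_y\|_-\to0$. The rescaled points are uniformly separated. After passing to a subsequence, they and their coefficients converge locally, and so do $y'$ and $\alpha_y$. On a fixed bounded set, the terms with $|z'|>R$ contribute $O(R^{-1/2})$ to $F_y$.

Thus $F_y$ converges to $F=\sum\alpha_zE(\cdot-z')$, formed with the limiting points and coefficients. The function $F$ is polyharmonic, hence analytic, on the connected complement of a separated set. It vanishes on $B(0,b')$, so it vanishes identically. But $F=\alpha_yE(\cdot-y')+O(1)$ is unbounded near $y'$. This contradiction proves (16).

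Now take the $\ell^2$ norm of (16) over $y$. By Schur's test, the last term contributes at most $C\eta\|\alpha\|$, which is absorbed for small $\eta$. Estimate (15) gives the first assertion. The second is the case $f=0$, since $\alpha^\top k^*(Y,Y)\alpha=\|s\|^2_{L^2(\Omega)}$. ∎

For the present kernels and domains, this is the bound conjectured in [21, Remark 6]. For $Y\subset\Omega$ it can also be deduced from Bernstein inequalities, see [20, Section 3.2]. We need it for exterior centers as well.

Now let $\partial\Omega$ be $C^\infty$, and let $u_0$ solve $-\Delta u_0=1$ in $\Omega$ with $u_0=0$ on $\partial\Omega$. This function is smooth on $\overline\Omega$, and its normal derivative $\partial_{\mathbf n}u_0$ vanishes nowhere by Hopf's lemma. If $\partial\Omega$ is analytic, then $u_0\in\mathcal A_{\kappa_0}$ for some $\kappa_0>0$, see [14].

**Theorem 9 (Main result 2).** *Let $k$ be the Matérn kernel of integer smoothness $m>d/2$, let $d\ge2$, and let $\partial\Omega$ be $C^\infty$. Fix $b,B>0$. Let $h\le h_0$, $N\ge1$ and $Y=Y'\cup Y''$, where*

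$$Y'\subset\Omega_{Bh},\qquad q_{Y'}\ge bh,\qquad|Y''|<\binom{N+d-1}{d-1}.$$

*Then there is a polynomial $\varphi$ of degree at most $N$ with $\|\varphi\|_{L^\infty(\Omega)}=1$ and*

$$\operatorname{dist}_{L^2(\Omega)}(u_0^m\varphi,V_Y)\ge cN^{-C}h^{m+1/2}-h^{2m}. \tag{17}$$

*The constants do not depend on $N$. If $Y''$ is empty, one may take $N=1$ and $\varphi=1$.*

*Proof.* Let $P$ be the orthogonal projection of $L^2(\Omega)$ onto $V_{Y'}^\perp$. By counting dimensions, there is a nonzero polynomial $\varphi$ of degree at most $N$ in the first $d-1$ variables such that $f=u_0^m\varphi$ satisfies $Pf\perp V_{Y''}$. If $Y''$ is empty, we take $\varphi=1$. We normalize $\varphi$ as stated.

Write $f-Pf=s=\sum_{y\in Y'}\alpha_yk(\cdot,y)$. Since $Pf\perp V_Y$, the distance in (17) equals $\mathcal E=\|f-s\|_{L^2(\Omega)}$.

On $\partial\Omega$, put $\psi=\partial_{\mathbf n}^mf=m!(\partial_{\mathbf n}u_0)^m\varphi$. As $\varphi$ does not depend on the last variable, $|\varphi|$ attains the value one on $\partial\Omega$. Markov's inequality therefore gives

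$$\|\psi\|^2_{L^2(\partial\Omega)}\ge cN^{-C},\qquad\|f\|_{H^{2m}(\Omega)}\le CN^C.$$

Let $v\in H^m(\mathbb R^d\setminus\overline\Omega)$ solve the coercive exterior Dirichlet problem

$$Lv=0,\qquad\partial_{\mathbf n}^jv=0\ \ (0\le j\le m-2),\qquad\partial_{\mathbf n}^{m-1}v=\psi.$$

Fix an integer $K>2m+d/2$. By elliptic regularity [13], $v$ has an extension to $\mathbb R^d$ with

$$\|v\|_{H^K(\mathbb R^d)}\le C\|\psi\|_{C^K(\partial\Omega)}\le CN^C.$$

Within distance $(B+1)h$ of $\partial\Omega$, the boundary conditions imply $|\partial^\gamma v|\le CN^Ch^{m-1-|\gamma|}$ for $|\gamma|\le2m$.

Let $v_h$ be the product of $v$ and a cutoff at scale $h$ that equals one near $\mathbb R^d\setminus\Omega$ and vanishes at depth greater than $h$ in $\Omega$. Then $Lv_h=0$ outside $\Omega$. By (3), $v_h$ is nonzero at no more than $Ch^{1-d}$ points of $Y'$, and

$$\|Lv_h\|_{L^2}\le CN^Ch^{-m-1/2},\qquad\|v_h\|_{L^2(\Omega)}+h^{d/2}\big\|v_h|_{Y'}\big\|\le CN^Ch^{m-1/2}.$$

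The boundary terms in Green's formula for $L$ contain at most $2m-1$ derivatives in total. The derivatives of $f$ of order less than $m$ and those of $v_h$ of order less than $m-1$ vanish on $\partial\Omega$. Only the term $\pm\partial_{\mathbf n}^mf\,\partial_{\mathbf n}^{m-1}v_h$ remains, so

$$\begin{aligned}\pm\|\psi\|^2_{L^2(\partial\Omega)}&=\int_\Omega(fLv_h-v_hLf)\\&=\int_\Omega(f-s)Lv_h+\sum_{y\in Y'}\alpha_yv_h(y)-\int_\Omega v_hLf.\end{aligned}$$

Bounding $\|\alpha\|$ by Proposition 8, we arrive at

$$cN^{-C}\le CN^C\big(h^{-m-1/2}\mathcal E+h^{m-1/2}\big).$$

This is (17). ∎

With $Y''=\emptyset$, the theorem shows that shifts $|b_j|\le Bh$ that keep the centers separated cannot improve the order $m+1/2$. This covers $Y=X$ and the small common shifts of [21]. Johnson's bound [11] for surface splines concerns centers inside a ball. The exterior centers make the dimension matter: for $d=1$ the function $E$ in Proposition 8 vanishes, and shifts of size $O(h)$ do suffice for not-a-knot splines.

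**Corollary 10.** *Let $k$ and $\Omega$ be as in Theorem 9, and let $X$ satisfy (2). Fix $a>m+1/2$ and $C'>0$. Suppose that a finite set $Y$ satisfies*

$$\operatorname{dist}_{L^2(\Omega)}(f,V_Y)\le C'h^a\|f\|_F\qquad\text{for all }f\in F.$$

*Then the following hold for sufficiently large $n$.*

1. *If $F=H^\sigma(\Omega)$ with $\sigma\ge1$, then $|Y\setminus X|\ge n^{c/\sigma}$, where $c$ does not depend on $\sigma$.*
2. *If $\partial\Omega$ is analytic and $F=\mathcal A_\kappa$ with $\kappa\le\kappa_0$, then $|Y\setminus X|\ge c(\log n)^{d-1}$.*

*Proof.* We may assume $a\le2m$. Apply Theorem 9 to the larger set $X\cup Y$, with $Y'=X$, $Y''=Y\setminus X$ and $N\le C(1+|Y''|)^{1/(d-1)}$. This gives

$$h^{-(a-m-1/2)}\le CN^C\big(1+\|u_0^m\varphi\|_F\big).$$

In the first case, $\|u_0^m\varphi\|_F\le C_\sigma N^{2\lceil\sigma\rceil}$ by Markov's inequality. In the second case, $\|u_0^m\varphi\|_F\le C^N$, since a polynomial of degree $N$ that is bounded by one on a real ball is bounded by $C^N$ on a fixed bounded subset of $\mathbb C^d$. Solving for $N$ proves both claims. ∎

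Thus the count in Theorem 6(c) is optimal for $\kappa\le\kappa_0$. In Theorem 6(b), the relation $\sigma\asymp1/\varepsilon$ is optimal up to a constant factor.

## 5 Kernels of non-integer smoothness

Proposition 7 relies on $L$ being a local operator. For non-integer $\tau$, distant translates are far more flexible, in the spirit of the density theorem for fractional harmonic functions in [5].

Write $x=(x_1,x')$ for the coordinates of a point, and let

$$\Gamma_N=\{\gamma\in\mathbb N_0^d:2\gamma_1+|\gamma'|\le N\},\qquad\mathcal U_N=\operatorname{span}\{e^{-x_1}x^\gamma:\gamma\in\Gamma_N\}.$$

**Proposition 11.** *Let $\tau\notin\mathbb N$. There are sets $W\subset\mathbb R^d\setminus\overline\Omega$ of exactly $|\Gamma_N|$ points such that $V_W$ has a basis arbitrarily close in $C(\overline\Omega)$ to $(e^{-x_1}x^\gamma)_{\gamma\in\Gamma_N}$.*

This is a variant of the flat limit of radial basis functions [6]. It is proved in Appendix B.

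**Theorem 12 (Main result 3).** *Let $k$ be the Matérn kernel of smoothness $\tau>d/2$ with $\tau\notin\mathbb N$. Let $\Omega$ be a bounded Lipschitz domain and $0<\varepsilon<1/2$. For every $X$ satisfying (2), there is a set $Y$ of $n$ centers with $|Y\setminus X|\le Cn^\varepsilon$ such that $k(X,Y)$ is invertible and*

$$\|f-s_{f,X,Y}\|_{L^\infty(\Omega)}\le C_\sigma h^{\varepsilon\sigma-2\tau-2d}\|f\|_{C^\sigma(\mathbb R^d)}$$

*for all $\sigma\in\mathbb N$ and all $f\in C_b^\sigma(\mathbb R^d)$.*

*Proof.* Let $N=\lfloor h^{-\varepsilon}\rfloor$ and $r=|\Gamma_N|\le Cn^\varepsilon$. Since $N^2h$ is small, Markov's inequality gives

$$\|u\|_{L^\infty(\Omega)}\le C\max_X|u|\qquad\text{for }u\in\mathcal U_N.$$

Put $\alpha(f)=k(X,X)^{-1}f|_X$. Then $\alpha(\mathcal U_N)\subset\mathbb R^X$ has dimension $r$.

In a basis matrix of this space, choose $r$ rows $R\subset X$ whose determinant has maximal modulus. By Cramer's rule, for each $f\in C(\overline\Omega)$ there is $u\in\mathcal U_N$ with

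$$\alpha(u)=\alpha(f)\text{ on }R,\qquad\|\alpha(u)\|_\infty\le r\|\alpha(f)\|_\infty.$$

The function

$$If=u+\sum_{x\in X\setminus R}\big(\alpha(f)-\alpha(u)\big)_x\,k(\cdot,x)$$

interpolates $f$ on $X$. Since $\mathcal U_N+V_{X\setminus R}$ has dimension at most $n$, interpolation from this space is unisolvent. In particular, $I$ reproduces $\mathcal U_N$. By (4),

$$\|If\|_{L^\infty(\Omega)}\le Cnr\|\alpha(f)\|_\infty\le Cn^{5/2}h^{d-2\tau}\|f\|_\infty\le Ch^{-2\tau-2d}\|f\|_\infty.$$

Unisolvence is preserved under small perturbations of the basis, and the interpolation operator depends continuously on the basis. By Proposition 11, we can choose $Y=(X\setminus R)\cup W$ such that $k(X,Y)$ is invertible and

$$\|s_{f,X,Y}-If\|_{L^\infty(\Omega)}\le e^{-1/h}\|f\|_\infty\qquad\text{for all }f.$$

Finally, Jackson's theorem applied to $e^{x_1}f$ gives $\operatorname{dist}_{L^\infty(\Omega)}(f,\mathcal U_N)\le C_\sigma N^{-\sigma}\|f\|_{C^\sigma}$. Combining the three estimates proves the claim. ∎

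This is only an existence statement. The moved centers form a tight, distant cluster, and we claim no numerical stability for this choice.

## 6 Conclusion and outlook

For Matérn kernels of integer smoothness and quasi-uniform sites, the loss of order at the boundary can be removed by the choice of centers alone. On smooth domains and planar Lipschitz domains, a square unsymmetric system reaches the optimal $L^2$ order $2m$ for sufficiently smooth data. Theorem 9 and Corollary 10 show that, on smooth domains with separated centers, some shifts have to be large, and they bound from below the number of centers that have to move.

Theorem 6 requires more than $H^{2m}$ regularity of the data, and on Lipschitz domains with $d\ge3$ it loses $d/2-1$ orders. Both restrictions arise from the selection step, and we do not know whether they are necessary. It is also open whether a simple geometric rule, such as those tested in [7], can replace the selection by determinants.

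## A Proof of Proposition 5

We may assume $[g]=1$. Split $g=g_0+g_1+g_2$ as follows:

- $g_2$ is the restriction of $g$ to the cubes of $\mathcal Q$;
- $g_0$ is the restriction of $g-g_2$ to $\Omega_{2h}$;
- $g_1$ is the remainder, which lives on $\Omega_{2\delta}\setminus\Omega_{2h}$ and is therefore bounded by $h^{2m}$.

**Exterior coefficients.** For $w\in W_Q$, put $\alpha_w=\int_Q\lambda_wg$, so that $|\alpha_w|\le2|Q|$. Grouping the cubes by $t_Q\asymp2^jh$ and using (3), we get

$$\sum_{w\in W}\frac{\vartheta(w)^2\alpha_w^2}{v_w}\le C\sum_{Q\in\mathcal Q}\Big(\frac h{t_Q}\Big)^2r_Q^2|Q|\le Ch\sum_{j\ge0}2^{-j}(j+1)^{2d-2}\le Ch.$$

Integrate (11) over the cubes, where $|x-y|\ge h$. This shows that

$$e=\Phi*(g_1+g_2)-\sum_{w\in W}\alpha_wk(\cdot,w)$$

satisfies $|e|\le Ch^{2m}$ on $\overline\Omega$.

**Interior coefficients.** Let $s=\sum_{x\in X}\alpha_xk(\cdot,x)$ be the symmetric interpolant of $\Phi*g_0+e$. Then $k(X,Z)\alpha=(\Phi*g)|_X$. We bound the $\alpha_x$ by a weighted energy estimate of Agmon type, related to the decay estimates in [9].

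Choose scaled bumps $\phi_x\in C_c^\infty(B(x,q_X))$ with $\phi_x(x)=1$, and put $\tilde e=\sum_xe(x)\phi_x$. Then $|\partial^\gamma\tilde e|\le Ch^m$ for $|\gamma|\le m$. The function

$$u=\Phi*g_0+\tilde e-s$$

vanishes on $X$.

Let $D$ be a mollification of $h^{-1}\operatorname{dist}(\cdot,\mathbb R^d\setminus\Omega)$ with radius $h$. Put $\Theta=(1+\eta D)^{-1}$ with $0<\eta\le1$. Then $\Theta=1$ outside $\Omega_h$, and

$$|\partial^\gamma\Theta^{\pm1}|\le C\eta h^{-|\gamma|}\Theta^{\pm1},\qquad1\le|\gamma|\le m.$$

The function $U=\Theta u$ vanishes on $X$. Leibniz' rule and (9) give, for $|\gamma|\le m$,

$$\partial^\gamma(\Theta^{\pm1}U)=\Theta^{\pm1}(\partial^\gamma U+R_\gamma^\pm),\qquad\|R_\gamma^\pm\|_{L^2}\le C\eta\|U\|_k. \tag{18}$$

We can therefore fix $\eta$, independently of $h$, such that

$$\langle u,\Theta U\rangle_k=\langle\Theta^{-1}U,\Theta U\rangle_k\ge\tfrac12\|U\|_k^2.$$

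For this $\eta$ we have $\Theta\asymp\vartheta$ on $\Omega_{2h}$. By (3),

$$\int_{\Omega_{2h}}\Theta^2\le Ch,\qquad h^d\sum_{x\in X}\vartheta(x)^2\le Ch.$$

Since $\Theta U$ vanishes on $X$, it is orthogonal to $s$. Hence (5), (9) and (18) yield

$$\tfrac12\|U\|_k^2\le\int g_0\Theta U+\langle\tilde e,\Theta U\rangle_k\le Ch^{m+1/2}\|U\|_k.$$

Finally, $\alpha_x=\langle s,\phi_x\rangle_k=\int g_0\phi_x+\langle\tilde e-u,\phi_x\rangle_k$, so

$$|\alpha_x|\le Ch^d+Ch^{d/2-m}\|u\|_{H^m(B(x,q_X))}.$$

Applying (18) to $u=\Theta^{-1}U$, we conclude that

$$h^{-d}\sum_{x\in X}\vartheta(x)^2\alpha_x^2\le Ch+Ch^{-2m}\|U\|_k^2\le Ch.\qquad∎$$

## B Proof of Proposition 11

Put $G(x)=e^{x_1}\Phi(x)$ and $t=1+\xi_1$. We use the asymptotics $K_\nu(z)\sim\sqrt{\pi/(2z)}\,e^{-z}$, which hold uniformly in a sector around the positive axis. For suitable constants $c_R>0$, they give

$$G_R(\xi):=c_R\,G(Rt,\sqrt R\,\xi')\longrightarrow G_\infty(\xi):=t^{\tau-1}\cdot t^{-(d-1)/2}e^{-\xi'\cdot\xi'/(2t)}$$

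as $R\to\infty$, uniformly in a complex neighborhood of $\xi=0$.

We show that the matrix $\big(\partial^{\gamma+\tilde\gamma}G_\infty(0)\big)_{\gamma,\tilde\gamma\in\Gamma_N}$ is invertible. It represents the bilinear form $(P,Q)\mapsto(PQG_\infty)(0)$ on the span of the operators $\partial^\gamma$, $\gamma\in\Gamma_N$. With $H=\partial_{\xi_1}-\frac12\Delta_{\xi'}$, another basis of this span is $H^j\partial_{\xi'}^\beta$ with $2j+|\beta|\le N$. The second factor of $G_\infty$ solves the heat equation, so

$$(H^j\partial_{\xi'}^\beta G_\infty)(0)=(-1)^j(1-\tau)_j\cdot\partial^\beta e^{-|\xi'|^2/2}\big|_{\xi'=0},$$

where $(\cdot)_j$ is the rising factorial.

This is a product of univariate moment functionals. Up to scaling, they are those of the Laguerre and Hermite polynomials, and none of their Hankel determinants vanishes. For the first factor this follows from

$$\det\big((1-\tau)_{i+j}\big)_{i,j=0}^l=\prod_{i=0}^li!\,(1-\tau)_i\ne0,$$

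which is where $\tau\notin\mathbb N$ is used. Since $\Gamma_N$ is a lower set, tensor products of the univariate orthogonal polynomials diagonalize the form with nonzero diagonal entries. This proves the invertibility.

Consequently, for large $R$ and each $\gamma\in\Gamma_N$, there is a combination of the derivatives $\partial^{\tilde\gamma}G_R$, $\tilde\gamma\in\Gamma_N$, with bounded coefficients, whose Taylor series is $\xi^\gamma$ plus monomials with exponents outside $\Gamma_N$. Substitute $\xi=(x_1/R,\,x'/\sqrt R)$ and multiply by $R^{\gamma_1+|\gamma'|/2}e^{-x_1}$. The result is

$$e^{-x_1}x^\gamma+O(R^{-1/2})\qquad\text{uniformly on }\overline\Omega.$$

By Leibniz' rule, it lies in the span of the functions $\partial^{\tilde\gamma}\Phi(\cdot+R\mathbf e_1)$, $\tilde\gamma\in\Gamma_N$, where $\mathbf e_1$ is the first unit vector.

For fixed large $R$, these derivatives are uniform limits on $\overline\Omega$ of forward difference quotients with step $\eta\to0$. As $\Gamma_N$ is a lower set, the quotients involve only the $|\Gamma_N|$ centers $W=-R\mathbf e_1-\eta\Gamma_N$. ∎
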